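\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{\textbf{Similarity learning and histogram equalization\\ in the stationary elapsed time model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the elapsed time network of Salort and Torres does to its input when connections are reinforced between neurons of similar activity. We consider a uniform population of inhibitory neurons whose mean interspike interval grows linearly with the stimulation, and a Gaussian similarity window of width $\ell$ and fixed integral. For a continuous input whose values have a density, we prove that all stationary states satisfying a local stability condition converge as $\ell\to0$ to one profile, given by a scalar differential equation. Such states exist for every $\ell$, and they include all the states that are linearly stable for the slow learning dynamics. If the contrast $\alpha$ of the input then vanishes, the profile does not flatten: the activity becomes a fixed function of the rank of the input. The histogram of activities has this universal limit as soon as $\sqrt\ell\ll\alpha\ll1$, and the scale $\sqrt\ell$ is optimal. For a fixed small contrast and a narrow enough window, all these states are discontinuous. Convergence in time is not addressed.
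\end{abstract}

\section{Introduction}

The elapsed time model describes a population of neurons through the time since their last spike. Its relaxation to equilibrium was studied by Pakdaman et al.\ in \cite{PPS} and by Ca\~nizo and Yolda\c{s} in \cite{CY}, among others. For a single population with fixed connections, strong inhibition has since been treated by Torres et al.\ in \cite{TCPS} and by Perthame et al.\ in \cite{PRS}.

Salort and Torres \cite{ST} added a position $x$ in a bounded connected open set $\Omega\subset\R^d$, and a connectivity kernel $w$ that learns. Their system is
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\varepsilon\,\partial_tn+\partial_sn+p(s,S(t,x))\,n=0,\\[3pt]
N(t,x)=n(t,0,x)=\int_0^\infty p(s,S(t,x))\,n(t,s,x)\,ds,\\[3pt]
S(t,x)=\int_\Omega w(t,x,y)N(t,y)\,dy+I(x),\\[3pt]
\partial_tw=-w+\Gamma(N(t,x),N(t,y)).
\end{array}
\right.
\end{equation}
Here $n$ is the density of neurons with elapsed time $s$, $N$ is the activity, $S$ the stimulation and $I$ the input. The learning rule $\Gamma$ is written $\gamma G$ in \cite{ST}, and $\varepsilon=0$ is the slow learning system. For weak interconnections, they prove that a unique continuous stationary state attracts the solutions. Strong interconnections are explored there numerically.

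One of their two examples of learning rule, inspired by Abbassian et al.\ \cite{AFH}, connects neurons whose activities are similar. We give the similarity window a width $\ell\in(0,1]$ and keep its integral fixed:
\begin{equation}\label{rule}
\Gamma(a,b)=\kappa\,\phi(ab)\,K(a-b),\qquad K(z)=\frac{1}{\ell\sqrt\pi}\,e^{-z^2/\ell^2}.
\end{equation}
The constant $\kappa>0$ is arbitrary. The function $\phi$ is smooth and positive on $[0,\infty)$, and either it is constant or $\phi'>0$ everywhere, as for the sigmoid used in \cite{ST}. The rule of \cite{ST} has $\ell=1$. Since $\nabla\Gamma$ is of order $\ell^{-2}$, a narrow window is a regime of strong interconnection.

We take a uniform population, that is $|\Omega|=1$ and $\int_0^\infty n\,ds=1$, and a continuous input $I\colon\Omega\to[0,I_\infty]$. The bounded firing rate $p\ge0$ enters only through the mean interspike interval $T(S)=\int_0^\infty\exp(-\int_0^sp(s',S)\,ds')\,ds$. We assume
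\begin{equation}\label{hypT}
T\in C^2([0,\infty)),\qquad 0<\inf T'\le\sup T'<\infty,\qquad \sup|T''|<\infty.
\end{equation}
This covers the inhibitory rate $p=\one_{\{s>S\}}$ of all the simulations in \cite{ST}, for which $T=1+S$. These assumptions hold throughout. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $T,\phi,\kappa$ and $I_\infty$.

Our question is \emph{which function of its input the network computes under this rule}. For a narrow window, the answer is that its stable stationary states rank the input. For example, take $p=\one_{\{s>S\}}$, $\phi\equiv1$ and $I=\alpha J$, where the values of $J$ have a density. We prove that linearly stable stationary states of the slow learning system exist, and that as $\ell\to0$ and then $\alpha\to0$ all of them converge in $L^1$ to the solution $N\le1$ of
\[
\frac1{N(x)}-1+\log N(x)=\kappa\,\big|\{y\in\Omega: J(y)\le J(x)\}\big|.
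\]
Thus an arbitrarily faint input produces a pattern of order one. The activities have the density $(1-a)/(\kappa a^2)$ on an interval $[a_-,1]$, whatever $J$ is. This universal histogram appears as soon as $\sqrt\ell\ll\alpha\ll1$, whereas for $\alpha\le c\sqrt\ell$ there is a stable state in which the network is almost silent.

Mapping a signal to a prescribed histogram through its ranks is called histogram equalization. Laughlin \cite{La} proposed it as a principle of neural coding. It can be obtained by adapting the gain of the neurons toward a target distribution, see Strub et al.\ \cite{SSWS}. It can also be obtained from odd interactions that compare two values directly, see Sapiro and Caselles \cite{SC} and Bertalm\'io and Cowan \cite{BC}. The rule \eqref{rule} contains no target and is symmetric, and here the ranking follows from stability. For neural fields with a similarity kernel, bumps and waves are studied in \cite{AFH}, and well-posedness and stationary solutions in \cite{CJ}. We know of no earlier study of the narrow window limit.

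This limit is of nonlocal-to-local type, with an even kernel. For conservation laws, such limits hold for smooth solutions \cite{Zu} and can fail otherwise \cite{CCS}. In our case the difficulty is that the activities may gather in clusters at the scale $\ell$, so that the local equation cannot be reached by a simple expansion.

Section \ref{stat} gives a stability criterion and constructs stationary states. Section \ref{conv} proves the convergence as $\ell\to0$, with a rate. Section \ref{contrast} identifies the critical contrast $\sqrt\ell$, and section \ref{disc} shows why discontinuous states have to be allowed.

\section{Stationary states}\label{stat}

We first reduce the problem to an equation for the activity. Extend $T$ to $\R$ so that the bounds in \eqref{hypT} still hold, and put $f(a)=T^{-1}(1/a)$ for $a>0$. The function $f$ decreases and vanishes at $a_0=1/T(0)$. On $(0,a_0+1]$ it satisfies
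\begin{equation}\label{f}
\frac ca-C\le f(a)\le\frac Ca,\qquad \frac c{a^2}\le -f'(a)\le\frac C{a^2},\qquad |f''(a)|\le\frac C{a^4}.
\end{equation}
For a probability measure $\mu$ on $[0,a_0]$ we define
\[
V(a)=\int\Gamma(a,b)\,b\,d\mu(b),\qquad \Psi=f-V.
\]
At equilibrium, $n=N\exp(-\int_0^sp)$, $w=\Gamma(N(x),N(y))$ and $N=1/T(S)$. Hence, for any $\varepsilon$, a \emph{stationary state} is a measurable function $N\colon\Omega\to(0,a_0]$ such that
\begin{equation}\label{eq}
\Psi(N(x))=I(x)\quad\text{a.e.},\qquad\text{where $\mu$ is the law of $N$.}
\end{equation}
Laws are taken with respect to Lebesgue measure on $\Omega$. We write $\Sigma=\supp\mu$ and $M(a)=|\{N>a\}|$.

For every $\mu$ we have $V(a)\le C(1+a/\ell)$ on $(0,a_0]$, because $bK(a-b)\le(a+|a-b|)K(a-b)$. By \eqref{f}, there is $c_0>0$ such that
\begin{equation}\label{range}
\Psi>I_\infty\ \text{ on }(0,c_0\sqrt\ell),\qquad \Psi<0\ \text{ on }(a_0,\infty).
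\end{equation}
Every stationary state therefore satisfies
\begin{equation}\label{supp}
\Sigma\subset[c_0\sqrt\ell,a_0],\qquad 0\le\Psi(a)\le I_\infty\ \text{ and }\ V(a)\le C/a\quad\text{for }a\in\Sigma.
\end{equation}

\begin{defi}
A stationary state is \emph{locally stable} if $\Psi'\le0$ on $\Sigma$. It is \emph{order-reversing} if $I(x)<I(y)$ implies $N(x)>N(y)$, for $x,y$ outside a null set.
\end{defi}

\subsection{The linearized problem}

The slow learning system reads $f(N)=\int wN\,dy+I$, together with the last equation of \eqref{sys}. Let $(\xi,\tilde w)$ be a perturbation of a stationary pair $(N,w)$. Let $D$ and $E$ denote multiplication by $-f'(N)\ge c$ and by $-\Psi'(N)$. Let $W$ and $L$ be the integral operators with kernels $\Gamma(a,b)$ and $\partial_b(b\,\Gamma(a,b))$, evaluated at $(a,b)=(N(x),N(y))$. The first equation gives $(D+W)\xi=-\int\tilde wN\,dy$. Integrating the linearized equation for $\tilde w$ against $N(y)$, we find
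\[
(D+W)\,\partial_t\xi+(E+L)\,\xi=0.
\]

\begin{defi}
A stationary state is \emph{linearly stable} if $\lambda(D+W)+E+L$ is invertible on $L^2(\Omega;\mathbb C)$ whenever $\re\lambda>0$.
\end{defi}

\begin{thm}[Stability criterion]\label{thmstab}
Every linearly stable state is locally stable. The converse holds if $\phi$ is constant, and also if the law of $I$ has a density bounded by $c\,\ell^{-2}$.
\end{thm}

\begin{proof}
Suppose that $\Psi'(a)>0$ for some $a\in\Sigma$, and let $\lambda=\Psi'(a)/|f'(a)|$. Choose subsets of $\{|N-a|<1/j\}$ whose measures are positive and tend to $0$. Their indicator functions $\xi_j$, normalized in $L^2$, tend weakly to $0$, and $(\lambda D+E)\xi_j\to0$ in norm. Since $W$ and $L$ are compact, $\lambda(D+W)+E+L$ is not invertible.

For the converse, assume $E\ge0$ and write $z=a-b$. The Gaussian satisfies
\begin{equation}\label{gauss}
-zK'(z)=K(z)+\tfrac{\ell^2}2K''(z).
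\end{equation}
The symmetric part of the kernel of $L$ is therefore
\[
\Gamma+\tfrac12(a\partial_a+b\partial_b)\Gamma=\kappa\,\phi(ab)\Big(\tfrac12K-\tfrac{\ell^2}4K''\Big)(z)+\kappa\,ab\,\phi'(ab)K(z).
\]
Both $K$ and $\frac12K-\frac{\ell^2}4K''$ have positive Fourier transforms. Put $q(a)=\sqrt{\phi(a^2)}$ and $q_1(a)=a\sqrt{\phi'(a^2)}$. A smooth symmetric function that vanishes on the diagonal does so to second order. Hence, on $[0,a_0]^2$,
\begin{equation}\label{factor}
\phi(ab)=q(a)q(b)+O(z^2),\qquad ab\,\phi'(ab)=q_1(a)q_1(b)+O(z^2),
\end{equation}
and the gradients of the remainders are $O(|z|)$. It follows that $\langle W\xi,\xi\rangle$ and $\re\langle L\xi,\xi\rangle$ are both at least $-\mathcal E(\xi)$, where
\begin{equation}\label{rem}
\mathcal E(\xi)=\iint\mathcal R(N(x)-N(y))\,|\xi(x)||\xi(y)|\,dx\,dy\le C\ell\,\|\xi\|_2^2,\qquad \mathcal R(z)=Cz^2\Big(1+\frac{z^2}{\ell^2}\Big)K(z).
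\end{equation}
If $\phi$ is constant, we may take $\mathcal R=0$.

Otherwise, let $A\le c\,\ell^{-2}$ bound the density of the law of $I$. As $A\ge1/I_\infty$, this forces $\ell$ to be small, so that $D+W\ge c$. By \eqref{eq}, $\mu(B)\le A|\Psi(B)|\le A\int_B|\Psi'|$ for compact sets $B$. Thus $d\mu\le A|\Psi'|\,da$, and $E>0$ a.e. Young's inequality now gives
\[
\mathcal E(\xi)\le\iint\mathcal R(N(x)-N(y))\frac{E(x)}{E(y)}|\xi(x)|^2\,dx\,dy\le A\|\mathcal R\|_{L^1}\langle E\xi,\xi\rangle\le\langle E\xi,\xi\rangle,
\]
since $\|\mathcal R\|_{L^1}\le C\ell^2$. In both cases $\re\langle(\lambda(D+W)+E+L)\xi,\xi\rangle\ge c\re\lambda\,\|\xi\|_2^2$, and the Lax--Milgram theorem applies.
\end{proof}

\subsection{Existence for arbitrary interconnections}

The contraction argument of \cite{ST} is not available here. We use instead a fixed point on the law of $N$, as in the theory of non-atomic games \cite{MC}.

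\begin{thm}[Existence of locally stable states]\label{thmex}
Assume that the level sets of $I$ are negligible. For all $\kappa>0$ and $\ell\in(0,1]$, there is a locally stable and order-reversing stationary state.
\end{thm}

\begin{proof}
Let $\mu$ be a probability measure on $[c_0\sqrt\ell,a_0]$ and let $i\in[0,I_\infty]$. By \eqref{range}, the function $a\mapsto\int_{a_0}^a\Psi-ia$ attains its maximum over $(0,\infty)$, and only at points of $[c_0\sqrt\ell,a_0]$. At such points $\Psi=i$ and $\Psi'\le0$.

Let $a,a'$ be maximizers for two values $i<i'$. Adding the two optimality inequalities gives $a\ge a'$, and $a\ne a'$ because $\Psi(a)\neq\Psi(a')$. In particular, the maximizer is unique except for countably many $i$.

Let $N_\mu(x)$ be the largest maximizer for $i=I(x)$. If $\mu_j\to\mu$ weakly, the corresponding functions $\Psi$ converge uniformly on $[c_0\sqrt\ell,a_0]$. Thus $N_{\mu_j}\to N_\mu$ wherever the maximizer is unique, that is, almost everywhere. The map that sends $\mu$ to the law of $N_\mu$ is therefore weakly continuous. The Schauder--Tychonoff theorem gives a fixed point, and $N_\mu$ is then the required state.
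\end{proof}

\section{Convergence for a narrow similarity window}\label{conv}

We now determine the limit of all the locally stable states. No uniqueness at fixed $\ell$ is needed.

\subsection{The limit profile}

Let $r_I(x)=|\{I\le I(x)\}|$ be the rank of the input at $x$. Let $Q\colon[0,1]\to[\inf I,\sup I]$ be its non-decreasing rearrangement, which satisfies
\begin{equation}\label{Q}
|\{I<Q(m)\}|\le m\le|\{I\le Q(m)\}|.
\end{equation}
The function $Q$ is continuous, because $I$ is continuous and $\Omega$ is connected. We set $Q(m)=Q(1)$ for $m>1$ and consider the equation
\begin{equation}\label{ode}
-m'(a)=\frac{\big(f(a)-Q(m(a))\big)_+}{k(a)},\qquad m=0\ \text{ on }[a_0,\infty),\qquad k(a)=\kappa\,a\,\phi(a^2).
\end{equation}
Formally, this is \eqref{eq} for an order-reversing state when $K$ is replaced by a Dirac mass. The right-hand side is continuous, non-increasing in $m$, and bounded for $a$ away from $0$. Solving toward decreasing $a$, we obtain a unique solution on $(0,\infty)$, and for $a\le a_0$
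\begin{equation}\label{two}
\int_a^{a_0}\frac{(f-\sup I)_+}{k}\le m(a)\le\int_a^{a_0}\frac{(f-\inf I)_+}{k}.
\end{equation}
Hence $m$ vanishes beyond $a_+=1/T(\inf I)$ and tends to infinity at $0$.

Moreover, $m$ is strictly decreasing on $(0,a_+]$. Indeed, suppose it is constant on a maximal interval $[a,a']\subset(0,a_+]$ with $a<a'$. Then $f(a')<f(a)\le Q(m(a'))$, so $m$ is constant near $a'$. This forces $a'=a_+$, which contradicts $f(a_+)=Q(0)$.

We put $M_I=\min(m,1)$ and define $a_-$ by $m(a_-)=1$. We denote by $\Phi_I\colon[0,1]\to[a_-,a_+]$ the continuous decreasing inverse of $M_I$. The error will be measured by
\[
\omega_I(s)=\sup\big\{|I^{-1}(B)|:\ B\subset\R\text{ Borel},\ |B|\le s\big\}.
\]
This quantity tends to $0$ with $s$ exactly when the law of $I$ is absolutely continuous. This is the case for the inputs proportional to $\sin^2(2\pi x)$ in \cite{ST}.

\begin{thm}[Narrow window limit]\label{main}
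Let $\tau=\omega_I(\sqrt\ell)^{1/120}$. Every locally stable stationary state satisfies
\begin{equation}\label{est}
\sup_{a>0}|M(a)-M_I(a)|\le C\tau,\qquad \int_\Omega|M_I(N(x))-r_I(x)|\,dx\le C\omega_I(\tau).
\end{equation}
In particular, if $I$ is fixed and its law is absolutely continuous, any family of locally stable states converges to $\Phi_I\circ r_I$ in $L^1(\Omega)$ as $\ell\to0$.
\end{thm}

The proof uses four lemmas. In the rest of this section $N$ is locally stable, $\omega=\omega_I(\sqrt\ell)$, and $a,b,y,t$ denote levels of activity. Cutting a set into pieces gives $\omega_I(\theta s)\le2\theta\,\omega_I(s)$ for $\theta\ge1$. Hence $\omega_I(s)\ge cs$ for $s\le1$, and $\sqrt\ell\le C\omega$. We also deduce from \eqref{eq} that
\begin{equation}\label{area}
\mu(B)\le\omega_I\Big(\int_B|\Psi'|\Big)\qquad\text{for every compact }B\subset(0,\infty).
\end{equation}

\subsection{A priori estimates}

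Stability is a one-sided bound on $V'$. Since $K'$ is odd, it yields a two-sided bound in the mean.

\begin{lem}\label{lemap}
For all $y>0$ we have
\begin{gather}
\mu([y,y+\ell])\le C\ell/y^2,\label{mass}\\
\int a^2|\Psi'(a)|\,d\mu(a)\le C,\label{diss}\\
\iint_{b\le y<a}ab\,|K'(a-b)|\,d\mu(a)\,d\mu(b)\le C/y.\label{flux}
\end{gather}
\end{lem}

\begin{proof}
If $[y,y+\ell]$ contains a point $a\in\Sigma$, then $C/y\ge V(a)\ge c\,y\,\mu([y,y+\ell])/\ell$. This proves \eqref{mass}.

Put $V_1(a)=\kappa\int\phi(ab)K'(a-b)\,b\,d\mu(b)$, so that $V'=V_1+O(V)$. By \eqref{f} and \eqref{supp},
\[
0\le-\Psi'(a)=V_1(a)+O(a^{-2})\qquad\text{on }\Sigma.
\]
Exchanging $a$ and $b$, we get
\[
\int a^2V_1\,d\mu=\frac\kappa2\iint ab\,\phi(ab)\,(a-b)K'(a-b)\,d\mu\,d\mu\le0,
\]
and \eqref{diss} follows. In $\int_{a>y}aV_1\,d\mu$, the pairs with $b>y$ cancel by the same exchange. Therefore
\[
\kappa\iint_{b\le y<a}ab\,\phi(ab)|K'(a-b)|\,d\mu\,d\mu=-\int_{a>y}aV_1\,d\mu\le \frac Cy. \qedhere
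\]
\end{proof}

The next lemma describes a state at the scale of the window.

\begin{lem}\label{lemblow}
Consider locally stable states with $\ell_j\to0$, possibly for different inputs, and points $a_j\in\Sigma_j$. Let $\nu_j$ be the image under $b\mapsto(b-a_j)/\ell_j$ of the measure
\[
\frac{\kappa\,\phi(a_j^2)\,a_j^2}{\ell_j\sqrt\pi}\,\one_{[a_j/2,\,2a_j]}\,\mu_j.
\]
Along a subsequence, $\nu_j$ converges vaguely to a measure $\nu$ whose mass on unit intervals is bounded, and
\[
a_jV_j(a_j+\ell_jz)\longrightarrow\mathcal V(z):=\int e^{-(z-z')^2}\,d\nu(z')\quad\text{in }C^2_{\rm loc}(\R).
\]
Moreover $a_j\big(f(a_j+\ell_jz)-f(a_j)\big)\to0$ in $C^2_{\rm loc}(\R)$.
\end{lem}

\begin{proof}
By \eqref{mass}, $\nu_j$ gives mass at most $C$ to each unit interval, which provides the subsequence. Since $a_j\ge c_0\sqrt{\ell_j}$, the part of $\mu_j$ outside $[a_j/2,2a_j]$ makes an exponentially small contribution in $C^2_{\rm loc}$. The rest of $a_jV_j(a_j+\ell_jz)$ is
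\[
\int\frac{\phi\big((a_j+\ell_jz)(a_j+\ell_jz')\big)}{\phi(a_j^2)}\Big(1+\frac{\ell_jz'}{a_j}\Big)e^{-(z-z')^2}\,d\nu_j(z').
\]
For bounded $z$, the factor in front of the Gaussian is bounded and its first two $z$-derivatives are $O(\ell_j)$. It tends to $1$ locally uniformly, and this gives the convergence. The last claim follows from \eqref{f}, since $\ell_j/a_j$ and $\ell_j^2/a_j^3$ are $O(\sqrt{\ell_j})$.
\end{proof}

\subsection{Low activities}

Here we show that few neurons are nearly silent. This is the step that determines the scale $\sqrt\ell$.

\begin{lem}\label{lemlow}
There is $a_\flat>0$, depending only on $T,\phi,\kappa,I_\infty$, such that $\mu((0,a_\flat])\le C\omega^{1/3}$.
\end{lem}

\begin{proof}
We claim that, for small enough constants $a_\flat,c_1>0$, every $a\in\Sigma\cap(0,a_\flat]$ satisfies
\begin{equation}\label{cluster}
\mu\big((a-\tfrac\ell4,a+\tfrac\ell4)\big)\ge\frac{c_1\ell}{a^2},\qquad \Psi''\ge\frac{c_1}{a\ell^2}\ \text{ on }[a-\tfrac\ell2,a+\tfrac\ell2].
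\end{equation}
Otherwise there are states and points $a_j\to0$ for which \eqref{cluster} fails with $c_1=1/j$. Then $\ell_j\to0$ by \eqref{supp}, and we apply lemma \ref{lemblow}. By \eqref{f}, we may assume that $a_jf(a_j)\to v_0>0$. Since $\Psi_j$ is bounded on $\Sigma_j$, we get $\mathcal V=v_0$ on $\{0\}\cup\supp\nu$.

For any $z_0\in\R$, the estimate \eqref{flux} at $y=a_j+\ell_jz_0$ gives
\[
\iint_{z'\le z_0<z}(z-z')\,e^{-(z-z')^2}\,d\nu_j(z)\,d\nu_j(z')\le Ca_j\longrightarrow0.
\]
So $\nu$ does not charge both sides of $z_0$. As $z_0$ is arbitrary, $\nu$ is concentrated at one point $z_1$. The equalities $\mathcal V(0)=\mathcal V(z_1)=v_0$ then force $\nu=v_0\delta_0$. Consequently
\[
\nu_j\big((-\tfrac14,\tfrac14)\big)\to v_0,\qquad a_j\ell_j^2\,\Psi_j''(a_j+\ell_jz)\to v_0(2-4z^2)e^{-z^2}\ge v_0e^{-1/4},
\]
uniformly for $|z|\le\frac12$. This is a contradiction, and the claim is proved.

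We decrease $a_\flat$ so that $\ell\le a$ for all $a\in\Sigma\cap(0,a_\flat]$, which is possible by \eqref{supp}. Choose a maximal family $(b_i)$ in this set with mutual distances at least $\ell/2$. The first inequality in \eqref{cluster} gives $\sum_i\ell/b_i^2\le C$. For $R\ge1$, let
\[
B_i=\{a:\ |a-b_i|\le\ell/2,\ |\Psi'(a)|\le R/b_i^2\}.
\]
The second inequality in \eqref{cluster} gives $|B_i|\le CR\ell^2/b_i$. Since $b_i\ge c_0\sqrt\ell$,
\[
\sum_i\int_{B_i}|\Psi'|\le CR^2\sum_i\frac{\ell}{b_i}\,\frac{\ell}{b_i^2}\le CR^2\sqrt\ell.
\]
Hence $\mu(\bigcup_iB_i)\le CR^2\omega$ by \eqref{area}. The other points of $\Sigma\cap(0,a_\flat]$ satisfy $a^2|\Psi'(a)|\ge R/4$, so they have mass at most $C/R$ by \eqref{diss}. We take $R=\omega^{-1/3}$.
\end{proof}

\subsection{Approximate monotonicity}

We fix a constant $a_*\in(0,a_\flat]$ such that $\int_{a_*}^{a_0}(f-I_\infty)_+/k\ge1$, and we put $\Lambda=[a_*,a_0]$. By \eqref{two}, $M_I(a_*)=1$.

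Stability says nothing about $\Psi$ in the gaps of $\Sigma$, where $\Psi'$ can a priori be of order $1/\ell$. The main step is to show that $\Psi$ is nevertheless almost monotone.

\begin{lem}\label{lemmon}
If $\omega\le c$, there is a continuous non-increasing function $\Theta$ on $\Lambda$ such that
\[
\int_\Lambda|\Psi-\Theta|\,(da+d\mu)\le C\omega^{1/60}.
\]
\end{lem}

\begin{proof}
Fix a smooth function $0\le\chi\le1$, equal to $0$ below $a_*/4$ and to $1$ above $a_*/2$. As in \cite{LM}, we factorize the kernel: $K=H*H$, where $H$ is the Gaussian of \eqref{rule} with width $\ell/\sqrt2$. Put
\[
d\rho(b)=\chi(b)\,q(b)\,b\,d\mu(b),\qquad u=H*\rho,\qquad U=K*\rho=H*u.
\]
By \eqref{mass}, $\rho$ gives mass $O(\ell)$ to intervals of length $\ell$, and so does $\mu$ on $[a_*/8,\infty)$. For each $j\ge0$ we deduce
\begin{equation}\label{mom}
\sup_{a\in\R}\int\Big|\frac{a-b}\ell\Big|^j(K+H)(a-b)\,d\rho(b)+\sup_{a\ge a_*/4}\int\Big|\frac{a-b}\ell\Big|^jK(a-b)\,d\mu(b)\le C_j.
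\end{equation}
In particular $u$, $\ell u'$, $U$ and $\ell^2U''$ are bounded by $C$.

Let $\tilde U$ be defined as $U$, but without the factor $\chi$. On $[a_*/4,a_0]$, \eqref{factor} and \eqref{mom} show that $V-\kappa q\tilde U$ is $O(\ell)$ in $C^1$, and that $U'=\chi\tilde U'+O(1)$. On $[3a_*/4,a_0]$, the difference $U-\tilde U$ is exponentially small in $C^1$. Thus
\begin{gather}
|U'|\le C(1+|\Psi'|)\quad\text{on }[a_*/4,a_0],\label{UV1}\\
V=\kappa qU+O(\ell),\quad V'=\kappa(qU)'+O(\ell)\quad\text{on }[3a_*/4,a_0].\label{UV2}
\end{gather}

\emph{Step 1. Oscillations at the scale $\ell$.} Let $\delta=\omega^{1/5}$ and
\[
B=\{a\in[a_*/4,a_0]:\ |\Psi'(a)|\le1/\delta,\ \ell^2|U''(a)|\ge\delta\}.
\]
By \eqref{UV1}, $|U'|\le R:=C/\delta$ on $B$. Let $[U']_R$ be the truncation of $U'$ at the levels $\pm R$. Integrating by parts,
\[
\frac{\delta^2}{\ell^4}|B|\le\int_{\{|U'|\le R\}}(U'')^2=-\int_\R[U']_R\,U'''\le R\,\|U'''\|_{L^1}\le\frac{C}{\delta\ell^3}.
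\]
Hence $\int_B|\Psi'|\le C\ell\delta^{-4}$, and \eqref{area} gives $\mu(B)\le C\delta^{-4}\omega=C\delta$. By \eqref{diss}, the set $\{|\Psi'|>1/\delta\}$ has $\rho$-measure $O(\delta)$. On the rest of $\supp\rho$ we have $\ell^2|U''|<\delta$. Therefore
\begin{equation}\label{micro}
\ell^2\int_\R(u')^2=-\ell^2\int U''\,d\rho\le C\delta.
\end{equation}

Let $\beta=\delta^{1/4}$ and $h=\ell/\beta$. Since $\ell\le C\omega^2$ and $\omega$ is small, we have $\ell\le h\le\min(\beta,a_*/8)$. We define the local error
\[
e(y)=\beta+\int_{y-2h}^{y+2h}|u'|,\qquad y\in\Lambda.
\]
By Fubini's theorem, \eqref{mass} and \eqref{micro},
\begin{equation}\label{e}
\int_\Lambda e\,(dy+d\mu)\le C\beta+Ch\|u'\|_{L^2}\le C\beta.
\end{equation}
As $H$ has mass $O(\beta)$ outside $[-h,h]$, we also have
\begin{equation}\label{near}
|u(a)-u(y)|+|U(a)-u(y)|\le Ce(y)\qquad\text{for }|a-y|\le h.
\end{equation}

\emph{Step 2. A pressure.} Let $\zeta\ge0$ be smooth, supported in $[-h,h]$ and of integral $1$, with $|\zeta'|\le C/h^2$. We borrow from Irving and Kirkwood \cite{IK} the expression of a pair force as the derivative of a pressure:
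\[
P(y)=\iint\bar\zeta\,(b-a)K'(a-b)\,d\rho(a)\,d\rho(b)\ge0,\qquad \bar\zeta=\int_0^1\zeta\big(y-\theta a-(1-\theta)b\big)\,d\theta.
\]
Since $(b-a)\,\partial_y\bar\zeta=\zeta(y-a)-\zeta(y-b)$ and $K'$ is odd,
\begin{equation}\label{Pprime}
P'(y)=2\int\zeta(y-a)\,U'(a)\,d\rho(a).
\end{equation}
We claim that
\begin{equation}\label{Pu}
P=u^2+O(e),\qquad \zeta*\rho=u+O(e)\qquad\text{on }\Lambda.
\end{equation}
Indeed, \eqref{gauss} can be written
\[
(b-a)K'(a-b)=\int_\R\Big(H(t-a)H(t-b)-\frac{\ell^2}2H'(t-a)H'(t-b)\Big)dt.
\]
We insert this in $P$ and replace $\bar\zeta$ by $\zeta(y-t)$. With $\Delta=|t-a|+|t-b|$, we have
\[
|\bar\zeta-\zeta(y-t)|\le\frac{C\Delta}{h^2}\,\one_{\{|y-t|\le h+\Delta\}}\le\frac{C\Delta\,(1+\Delta/\ell)^2}{h^2+(y-t)^2}.
\]
Integrating first in $a,b$ by means of \eqref{mom}, and then in $t$, we see that the replacement costs at most $C\ell/h=C\beta$. Thus
\[
P=\zeta*\big(u^2-\tfrac{\ell^2}2(u')^2\big)+O(\beta).
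\]
The same inequality with $b=a$ gives $\zeta*\rho=\zeta*u+O(\beta)$. Finally $\ell^2\zeta*(u')^2\le C\ell\,\zeta*|u'|\le Ce$, so \eqref{Pu} follows from \eqref{near}.

\emph{Step 3. A one-sided estimate.} Let $y\in\Lambda$. At a point $a\in\Sigma$ with $|a-y|\le h$, stability gives $V'(a)\ge f'(a)$. By \eqref{UV2} and \eqref{near},
\[
U'(a)\ge\frac{f'(y)-\kappa q'(y)u(y)}{\kappa q(y)}-Ce(y).
\]
We insert this in \eqref{Pprime}, and use \eqref{Pu} and $\zeta*\rho\le C$. For $v=\kappa qu\ge0$ and $\Pi=\kappa^2q^2P$, the terms containing $q'$ cancel up to $O(e)$, and we find
\[
\Pi'\ge2vf'-Ce,\qquad |\Pi-v^2|\le Ce,\qquad |V-v|\le Ce\qquad\text{on }\Lambda.
\]
Let $\eta=\beta^{1/3}=\omega^{1/60}$ and $\tilde v=\sqrt{\Pi+\eta^2}$. Then $|\tilde v-v|\le\eta+Ce/\eta$. From $v^2\le\tilde v^2+Ce$ we also get $v/\tilde v\le1+Ce/\eta^2$. As $-C\le f'<0$ on $\Lambda$,
\[
\tilde v'=\frac{\Pi'}{2\tilde v}\ge f'-\frac{C_1e}{\eta^2}
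\]
for some constant $C_1$. Therefore the function
\[
\Theta(y)=f(y)-\tilde v(y)-\frac{C_1}{\eta^2}\int_{a_*}^ye
\]
is non-increasing. By \eqref{e}, it satisfies $|\Psi-\Theta|\le C(\eta+e/\eta)$. Integrating and using \eqref{e} once more, we obtain the lemma.
\end{proof}

\subsection{Identification of the limit}

It remains to compare $M$ with the solution of \eqref{ode}.

\begin{proof}[Proof of theorem \ref{main}]
We may assume $\omega\le c$, since otherwise \eqref{est} is trivial. By lemmas \ref{lemlow} and \ref{lemmon}, the set
\[
X=\{N<a_*\}\cup\{N\ge a_*,\ |I-\Theta(N)|>\tau\}
\]
has measure at most $C\tau$. Since $\Theta$ is non-increasing, every $a\in\Lambda$ satisfies
\begin{equation}\label{sand}
|\{I<\Theta(a)-\tau\}|-|X|\le M(a)\le|\{I\le\Theta(a)+\tau\}|+|X|.
\end{equation}

By \eqref{mom}, $V/k=K*\mu+O(\ell)$ on $\Lambda$. Furthermore, $\int_a^{a_0}K(y-b)\,dy$ differs from $\one_{(a,a_0]}(b)$ by at most $C\ell\,(K(a-b)+K(a_0-b))$. Hence $M(a)=\int_a^{a_0}V/k+O(\ell)$ on $\Lambda$. As $V=f-\Psi\ge0$, lemma \ref{lemmon} gives
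\[
\sup_\Lambda|M-\tilde m|\le C\tau,\qquad\text{where}\quad\tilde m(a)=\int_a^{a_0}\frac{(f-\Theta)_+}{k}.
\]

Let $\tau'=|X|+\sup_\Lambda|M-\tilde m|\le C\tau$. At a point where $\tilde m>M_I+\tau'$, \eqref{sand} gives $|\{I\le\Theta+\tau\}|>M_I$. Thus $M_I<1$, and $Q(M_I)\le\Theta+\tau$ by \eqref{Q}. It follows that $-\tilde m'\le-M_I'+\tau/k$ at this point.

At a point where $\tilde m<M_I-\tau'$, we get in the same way $|\{I<\Theta-\tau\}|<M_I$, and so $Q(M_I)\ge\Theta-\tau$. Except at $a_-$, it follows that
\[
-M_I'\le\frac{(f-Q(M_I))_+}k\le-\tilde m'+\frac\tau k.
\]
In both cases, the Lipschitz function $|\tilde m-M_I|$ grows at rate at most $C\tau$ as $a$ decreases. It vanishes at $a_0$, so it is at most $C\tau$ on $\Lambda$. This proves the first estimate of \eqref{est} on $\Lambda$. Below $a_*$ we have $M_I=1$ and $M\ge M(a_*)\ge1-C\tau$. Above $a_0$ both functions vanish.

For $x\notin X$, we take $a=N(x)$ in \eqref{sand} and obtain $|M(N(x))-r_I(x)|\le|X|+\omega_I(2\tau)$. Together with the first estimate and $\tau\le C\omega_I(\tau)$, this gives the second one.

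Finally, the first estimate shows that $N\in[a_-,a_+]$ outside a set of measure $C\tau$. There $N=\Phi_I(M_I(N))$, and the convergence in $L^1$ follows from the uniform continuity of $\Phi_I$.
\end{proof}

\section{Effect of a small contrast}\label{contrast}

The constants in theorem \ref{main} are uniform in the input, so the contrast may vanish together with $\ell$. Fix $I_0\ge0$ and a continuous function $J\colon\Omega\to[0,1]$ whose law is absolutely continuous. We consider
\[
I=I_0+\alpha J,\qquad 0<\alpha\le1,\qquad I_\infty=I_0+1.
\]
For the constant input $I_0$, equation \eqref{ode} gives
\[
M_0(a)=\min\Big(1,\int_a^\infty\frac{(f(b)-I_0)_+}{\kappa\,b\,\phi(b^2)}\,db\Big),
\]
and we call $\Phi_0$ the corresponding inverse. These two functions do not depend on $J$.

\begin{thm}[Critical contrast]\label{thmcon}
\leavevmode
\begin{enumerate}
\item Every locally stable state satisfies
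\[
\sup_{a>0}|M(a)-M_0(a)|\le C(\alpha+\tau),\qquad \tau=\omega_J(\sqrt\ell/\alpha)^{1/120}.
\]
Hence, if $\alpha\to0$ and $\alpha/\sqrt\ell\to\infty$, the law of $N$ converges to $-M_0'(a)\,da$. If in addition the states are order-reversing, or if $\tau/\alpha\to0$, then $N\to\Phi_0\circ r_J$ in $L^1(\Omega)$.
\item If $\ell\le c$ and $\alpha\le c\sqrt\ell$, there is a continuous, linearly stable state with $N\le C\sqrt\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\omega_I(s)=\omega_J(s/\alpha)$ and $r_I=r_J$. By \eqref{two}, $|M_I-M_0|\le C\alpha$ on $[a_*,\infty)$, and both functions equal $1$ below $a_*$. The estimate now follows from theorem \ref{main}. If $\tau/\alpha\to0$, the second estimate of \eqref{est} shows that $M_0(N)\to r_J$ in $L^1$. The same is true for order-reversing states, because they satisfy $M(N)=r_J$ a.e. We conclude as at the end of the proof of theorem \ref{main}.

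For the second part, put $\Xi(a,b)=f(a)-b\,\Gamma(a,b)$, so that \eqref{eq} reads $\int_\Omega\Xi(N(x),N(y))\,dy=I(x)$. By continuity, there is $\bar a\in(0,a_0)$ with $\Xi(\bar a,\bar a)=I_0$. We have $\bar a\ge c_0\sqrt\ell$ by \eqref{range}, and $\bar a\le C\sqrt\ell$ because $c\,\bar a/\ell\le f(\bar a)\le C/\bar a$. Thus the numbers $d_1=-\ell f'(\bar a)$ and $d_2=\ell\,\Gamma(\bar a,\bar a)$ lie in $[c,C]$.

Let $\theta\in(0,1)$. If $a$ and $b$ are within $\theta\ell^{3/2}$ of $\bar a$, then $b|K'(a-b)|\le C\theta/\ell$ and $|f'(a)-f'(\bar a)|\le C/\sqrt\ell$. Moreover $\ell\,\Gamma(a,b)=d_2+O(\ell)$, and the terms of $\nabla\Xi$ that contain $\phi'$ are bounded. Hence
\[
\ell\,\partial_a\Xi=-d_1+O(\theta+\sqrt\ell),\qquad \ell\,\partial_b\Xi=-d_2+O(\theta+\sqrt\ell).
\]
The operator $\mathcal B\xi=d_1\xi+d_2\int_\Omega\xi$ has an inverse of norm at most $2/d_1$ on $C_b(\Omega)$. Therefore the map
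\[
\xi\longmapsto\xi+\ell\,\mathcal B^{-1}\Big(\int_\Omega\Xi\big(\bar a+\xi(\cdot),\bar a+\xi(y)\big)\,dy-I\Big)
\]
is $\frac12$-Lipschitz on the ball $\|\xi\|_\infty\le\theta\ell^{3/2}$, for a small fixed $\theta$ and small $\ell$. The image of $0$ has norm at most $C\ell\alpha$, so the ball is preserved when $\alpha\le c\sqrt\ell$.

The fixed point gives a continuous stationary state $N=\bar a+\xi\le C\sqrt\ell$. For this state $E=-\int_\Omega\partial_a\Xi\,dy\ge c/\ell$. Both $D$ and $E$ then absorb the error \eqref{rem}, and linear stability follows as in theorem \ref{thmstab}.
\end{proof}

\section{Discontinuity of the stable states}\label{disc}

The stationary states of \cite{ST} are continuous, and so is the limit profile in theorem \ref{main}. We show that, at a fixed small contrast, the states that approach this profile are not.

\begin{thm}[Gaps in the range of the activity]\label{thmdisc}
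Fix an input whose law is absolutely continuous and such that $f(a_-)>\sup I$. For locally stable and order-reversing states, the number of connected components of $\Sigma$ tends to infinity as $\ell\to0$. Moreover, for $\ell$ small enough, no locally stable state is continuous.
\end{thm}

\begin{proof}
The first claim implies the second. Indeed, if $N$ is continuous and locally stable, then $\Sigma$ is an interval on which $\Psi$ is non-increasing, and $N$ is order-reversing by \eqref{eq}.

Suppose that the number of components stays bounded along a sequence $\ell_j\to0$. Since $M_j(N_j)=r_I$ and $Q(r_I)=I$ a.e., we have $\Psi_j=Q\circ M_j$ $\mu_j$-a.e. The measure $\mu_j$ has no atoms, because the law of $I$ has none. So this identity holds on all of $\Sigma_j$.

Fix $a^\circ\in(a_-,a_+)$ with $f(a^\circ)>\sup I$. By theorem \ref{main}, any given open subinterval of $(a_-,a^\circ)$ meets $\Sigma_j$ for large $j$. Hence one component of $\Sigma_j$ contains a subinterval of $(a_-,a^\circ)$ of fixed length. After extraction, the number of components and the position of this one among them are constant. We may also assume that the length of each gap, divided by $\ell_j$, converges in $[0,\infty]$.

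Starting from the long component, we move to the left up to the first gap for which this limit is positive. It may be the unbounded gap. Let $a_j\le a^\circ$ be its right endpoint, and apply lemma \ref{lemblow}. The measure $\nu$ vanishes on some interval $(-z_0,0)$ with $z_0>0$.

On the other hand, all the gaps between $a_j$ and the long component have length $o(\ell_j)$. So for each $z\ge0$ there are $z_j\to z$ with $b_j=a_j+\ell_jz_j\in\Sigma_j$. Theorem \ref{main} gives $M_j(b_j)-M_j(a_j)\to0$, and hence $\Psi_j(b_j)-\Psi_j(a_j)\to0$. It follows that
\[
\mathcal V(z)=\mathcal V(0)\ge\inf_{0<a\le a^\circ}a\,(f(a)-\sup I)>0\qquad\text{for all }z\ge0.
\]
Being analytic, $\mathcal V$ is a positive constant on $\R$. The measure $\nu$ is tempered and the Fourier transform of the Gaussian does not vanish, so $\nu$ is a positive multiple of Lebesgue measure. This contradicts $\nu((-z_0,0))=0$.
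\end{proof}

\begin{rmk}
The condition $f(a_-)>\sup I$ holds for the inputs of section \ref{contrast} when $\alpha$ is small. Indeed $M_0(a_-)\ge1-C\alpha\ge\frac12$, so that $f(a_-)\ge f(\Phi_0(\frac12))$. This last number exceeds $I_0$ and does not depend on $\alpha$.
\end{rmk}

\section{Perspectives}

Our results concern stationary states and their linear stability for slow learning. We have not proved that solutions of \eqref{sys} converge in time to such states. Furthermore, when $\phi$ is not constant and the law of the input has an unbounded density, the states of theorem \ref{thmex} are only known to be locally stable.

The scale $\sqrt\ell$ is optimal for the histogram, by theorem \ref{thmcon}, but we have not tried to optimize the exponent $1/120$. For states that are not order-reversing, we recover the ranks only when $\tau\ll\alpha$. It remains open whether they are recovered in the whole range $\alpha\gg\sqrt\ell$.

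Finally, it would be interesting to find the growth rate of the number of gaps in theorem \ref{thmdisc}. Another question is the case of a non-uniform population, where the input is no longer a function of the activity alone.

\begin{thebibliography}{99}

\bibitem{AFH} A. H. Abbassian, M. Fotouhi and M. Heidari. Neural fields with fast learning dynamic kernel. \emph{Biol. Cybern.}, 106:15--26, 2012.

\bibitem{BC} M. Bertalm\'io and J. D. Cowan. Implementing the Retinex algorithm with Wilson--Cowan equations. \emph{J. Physiol. Paris}, 103:69--72, 2009.

\bibitem{CY} J. A. Ca\~nizo and H. Yolda\c{s}. Asymptotic behaviour of neuron population models structured by elapsed-time. \emph{Nonlinearity}, 32:464--495, 2019.

\bibitem{CCS} M. Colombo, G. Crippa and L. V. Spinolo. On the singular local limit for conservation laws with nonlocal fluxes. \emph{Arch. Ration. Mech. Anal.}, 233:1131--1167, 2019.

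\bibitem{CJ} J. Cordero Ceballos and A. Jim\'enez Rodr\'iguez. Well posedness and stationary solutions of a neural field equation with synaptic plasticity. arXiv:1702.00688, 2017.

\bibitem{IK} J. H. Irving and J. G. Kirkwood. The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics. \emph{J. Chem. Phys.}, 18:817--829, 1950.

\bibitem{La} S. Laughlin. A simple coding procedure enhances a neuron's information capacity. \emph{Z. Naturforsch. C}, 36:910--912, 1981.

\bibitem{LM} P.-L. Lions and S. Mas-Gallic. Une m\'ethode particulaire d\'eterministe pour des \'equations diffusives non lin\'eaires. \emph{C. R. Acad. Sci. Paris S\'er. I}, 332:369--376, 2001.

\bibitem{MC} A. Mas-Colell. On a theorem of Schmeidler. \emph{J. Math. Econom.}, 13:201--206, 1984.

\bibitem{PPS} K. Pakdaman, B. Perthame and D. Salort. Dynamics of a structured neuron population. \emph{Nonlinearity}, 23:55--75, 2010.

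\bibitem{PRS} B. Perthame, C. Rieutord and D. Salort. Strongly nonlinear age structured equation, time-elapsed model and large delays. arXiv:2503.09157, 2025.

\bibitem{ST} D. Salort and N. Torres. Dynamics of neural networks with elapsed time model and learning processes. arXiv:2003.13247, 2020.

\bibitem{SC} G. Sapiro and V. Caselles. Histogram modification via differential equations. \emph{J. Differential Equations}, 135:238--268, 1997.

\bibitem{SSWS} C. Strub, G. Sch\"oner, F. W\"org\"otter and Y. Sandamirskaya. Dynamic neural fields with intrinsic plasticity. \emph{Front. Comput. Neurosci.}, 11:74, 2017.

\bibitem{TCPS} N. Torres, M. J. C\'aceres, B. Perthame and D. Salort. An elapsed time model for strongly coupled inhibitory and excitatory neural networks. \emph{Physica D}, 425:132977, 2021.

\bibitem{Zu} K. Zumbrun. On a nonlocal dispersive equation modeling particle suspensions. \emph{Quart. Appl. Math.}, 57:573--600, 1999.

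\end{thebibliography}

\end{document}
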